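# Two Cooperating Coupling Blocks Whiten Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling-based normalizing flows whiten their input at a linear rate in depth when each block is optimized in isolation [1]. We ask how much is gained when the blocks cooperate, and show that the whitening is then complete after two blocks. For almost every choice of fixed rotations, two blocks map every positive definite covariance exactly to the identity. This depth is optimal; the best previous bound was six and did not cover random rotations. We also give a closed-form pair of blocks whose total KL divergence on well-conditioned Gaussian data tends to zero as the dimension grows. Its conditioning is independent of the dimension if the blocks swap their halves. Under uniformly random rotations it is polynomial in the dimension, which we prove to be unavoidable. Finally, we determine the whitening depth for unbalanced splits.

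## 1 Introduction

A coupling-based normalizing flow [2, 3, 4] transports data to a standard normal distribution through a sequence of *coupling blocks*. Each block rotates its input and then modifies one half of the coordinates, the *active* half, as a function of the other, *passive* half. The rotations are often drawn at random and never trained.

Draxler, Schnörr and Köthe [1] split the maximum likelihood loss of such a flow into *non-Gaussianity* and *non-Standardness*. The latter measures how far the first two moments are from those of the standard normal. They prove that it decays geometrically with depth, and propose the rule of thumb that each block halves it. Their analysis optimizes one block at a time, and they point out that it ignores cooperation between blocks.

This raises a question: **how much can a block gain by preparing its output for the next block?** An isolated block uses its coupling to decorrelate the two halves. We show that it can instead create correlations between the halves that cancel, after the next rotation, exactly the correlations that the next block cannot reach.

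Our contributions, for data in dimension $D$, are as follows:

- We reduce whitening by two blocks to matching the singular values of two matrices (Proposition 1).
- We show that the match is always possible, so that two blocks whiten every covariance exactly (Theorem 1).
- We construct two explicit blocks whose expected non-Standardness is bounded independently of $D$, and tends to zero as $D\to\infty$ at fixed condition number (Theorem 2).
- We prove that uniformly random rotations force two-block solutions to have polynomially large condition number (Theorem 3).
- For $d$ active dimensions per block, we show that $\lceil D/\min(d,D-d)\rceil$ blocks suffice, with lower bounds that match for every fixed split ratio and large $D$ (Theorem 4).

The constructions use only linear blocks. They therefore apply to every architecture that contains these, including those listed in [1, Appendix C].

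## 2 Related work

Universality theorems [5, 8, 9] show that coupling flows approximate broad classes of distributions. They do not determine the depth needed to match a covariance exactly.

Exact results are known when consecutive blocks swap their halves. Koehler, Mehta and Risteski [5] represent every matrix of positive determinant by 47 linear coupling layers. Urschel [6] reduces this to six, proves that six is optimal for matrices, and deduces that six layers represent every Gaussian. For random rotations, Draxler et al. [7, Corollary 2] show by counting parameters that Gaussians require at least two blocks. We know of no earlier finite upper bound for fixed random rotations. Theorem 1 shows that the answer is two in both settings. This is consistent with [6], because a whitening matrix is determined only up to an orthogonal factor.

Several of our tools have precedents. The lower bounds in [6] exploit that $XY$ and $YX$ share their nonzero eigenvalues, and the same fact underlies Proposition 1. Prescribing a spectrum by diagonal scaling is the multiplicative inverse eigenvalue problem, where fixed point and degree arguments for separated spectra are classical [10, 11]. Lemma 1 is an argument of this kind. The construction in Theorem 2 is suggested by the commutativity of free multiplicative convolution [12], and its proof borrows an averaging device from isotonic regression [13].

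## 3 Coupling-based normalizing flows

We use the setting of [1]. The loss $\mathcal L$ of a flow is the KL divergence from the distribution of its output to $\mathcal N(0,I)$. If the output has mean $m$ and covariance $\Sigma$, then [1, Proposition 1]

$$
\mathcal L=\mathcal G+\mathcal S,\qquad \mathcal S=\tfrac12\left(|m|^2+\operatorname{tr}\Sigma-D-\log\det\Sigma\right).
$$

The non-Gaussianity $\mathcal G$ is the KL divergence to $\mathcal N(m,\Sigma)$ and is invariant under invertible affine maps. The non-Standardness $\mathcal S$ vanishes exactly when $m=0$ and $\Sigma=I$. The shift of an ActNorm layer removes the mean, so we omit all shifts and write $\mathcal S(\Sigma)$.

**Assumption 1.** The data has mean zero and a positive definite covariance $\Sigma$.

This holds throughout. Until Section 5.2, let $D=2n$. The $j$-th *linear coupling block* is

$$
x\mapsto C_jQ_jx,\qquad C_j=\begin{pmatrix}R_j&0\\T_j&S_j\end{pmatrix}. \tag{1}
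$$

The rotation $Q_j\in O(D)$ is fixed. The trainable parameters are an arbitrary matrix $T_j$ and positive diagonal matrices $R_j,S_j$, which we call the *scalings*. A block *without ActNorm* has $R_j=I$.

A flow of depth $L$ applies $W=C_LQ_L\cdots C_1Q_1$ and outputs the covariance $\Sigma_L=W\Sigma W^\top$. It *whitens* $\Sigma$ if $\Sigma_L=I$. We measure its conditioning by

$$
K=\max_j\max\left(\|C_j\|,\|C_j^{-1}\|\right).
$$

Here $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma(X)$ for the singular values of $X$ in decreasing order. The *swap* is the rotation $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$.

## 4 Two coupling blocks as whitening transformation

Let $\Sigma_0=Q_1\Sigma Q_1^\top$, and index passive and active coordinates by $p$ and $a$. Set

$$
A=\Sigma_{0,pp},\qquad B=\Sigma_{0,aa}-\Sigma_{0,ap}A^{-1}\Sigma_{0,pa},\qquad Q_2=\begin{pmatrix}Q_{pp}&Q_{pa}\\Q_{ap}&Q_{aa}\end{pmatrix}.
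$$

An isolated first block leaves the correlations in $A$ and $B$ untouched [1, Proposition 2]. To remove them with one more block, we need the two active subspaces to span $\mathbb R^D$ together.

**Assumption 2.** The matrix $Q_{pa}$ is invertible.

This holds for the swap, and almost surely when $Q_2$ is drawn from the Haar measure. Without ActNorm it is necessary for whitening every covariance, since otherwise some direction is never modified.

The scalings enter the problem through two $n\times n$ matrices:

$$
M=B^{-1/2}S_1^{-1}Q_{pa}^{-1}R_2^{-1},\qquad N=A^{1/2}R_1Q_{ap}^{-1}S_2. \tag{2}
$$

**Proposition 1** (Proof in Appendix A.1). *Under Assumption 2, fix the scalings and parameterize $T_1$ by $Y\in\mathbb R^{n\times n}$ as*

$$
T_1=S_1B^{1/2}YA^{-1/2}-Q_{pa}^{-1}Q_{pp}R_1-S_1\Sigma_{0,ap}A^{-1}. \tag{3}
$$

*A unique $T_2$ makes the two output halves uncorrelated, and it gives*

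$$
\Sigma_2=\begin{pmatrix}M^{-1}(I+YY^\top)M^{-\top}&0\\0&N^\top(I+Y^\top Y)^{-1}N\end{pmatrix}. \tag{4}
$$

*Suppose that $\sigma_n(M)\ge1$, and let $U_M,U_N$ contain the left singular vectors of $M,N$. For*

$$
Y=U_M\operatorname{Diag}\left(\sqrt{\sigma_i(M)^2-1}\right)U_N^\top, \tag{5}
$$

*the passive block of $\Sigma_2$ is $I$ and the active block has eigenvalues $\rho_i=\sigma_i(N)^2/\sigma_i(M)^2$. The given scalings admit exact whitening if and only if $\sigma_i(M)=\sigma_i(N)\ge1$ for all $i$.*

Equation (4) explains the cooperation. The left singular vectors of $Y$ control the passive output, and its right singular vectors independently control the active output. The two halves share only the $n$ singular values of $Y$. The scalings provide enough freedom to reconcile them.

**Theorem 1** (Proof in Appendix A.2). *Let $Q_1$ be arbitrary and let $Q_2$ satisfy Assumption 2. Then every covariance $\Sigma$ is whitened exactly by two linear coupling blocks. One may additionally require either*

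1. *$R_1=R_2=I$, that is, two affine couplings without ActNorm, or*
2. *$R_1=S_1=I$, that is, two additive couplings followed by one diagonal scaling.*

*If $D\ge4$, $\Sigma$ is not a multiple of $I$, and $Q_1$ is Haar distributed, then almost surely no single block whitens $\Sigma$.*

Thus **two blocks remove all of $\mathcal S$ and leave $\mathcal G$ unchanged**. In particular, two-layer RealNVP and two-layer NICE each represent every centered nondegenerate Gaussian.

The theorem also constrains nonlinear flows on non-Gaussian data. As noted in [1, Appendix A.1], end-to-end training might accept a larger $\mathcal S$ in return for a smaller $\mathcal G$. The total extent of this trade-off is limited.

**Corollary 1** (Proof in Appendix A.2). *Consider an architecture that contains the blocks (1), with rotations $Q_2,Q_3,\dots$ that each satisfy Assumption 2. Let $\mathcal L_L^*$ be the infimum of the loss at depth $L$. Every depth-$L$ flow $f$ of finite loss satisfies*

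$$
\mathcal S(f)\le\mathcal L(f)-\mathcal L^*_{L+2}.
$$

*If the infima are finite and attained by flows $f_L$, then $\sum_{L\ge L_0}\mathcal S(f_L)\le\mathcal L^*_{L_0}+\mathcal L^*_{L_0+1}$ for every $L_0$.*

## 5 Explicit guarantees

The proof of Theorem 1 uses a fixed point theorem and scalings whose range is in general exponential in $D$. We first show that two blocks retain most of their advantage with explicit parameters of moderate size. We then turn to unbalanced splits.

### 5.1 Two-block guarantees

#### 5.1.1 Closed-form guarantee

We normalize the data as in [1].

**Assumption 3.** $\operatorname{tr}\Sigma=D$.

Let $\kappa$ be the condition number of $\Sigma$, and let $\Lambda_A,\Lambda_B$ be the diagonal matrices of sorted eigenvalues of $A,B$. In (2), $M$ contains $B$ but not $A$, and $N$ contains $A$ but not $B$. We use the scalings to supply the missing spectrum to each:

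$$
R_1=S_1=I,\qquad R_2=\kappa^{-1/2}\Lambda_A^{-1/2},\qquad S_2=\kappa^{1/2}\Lambda_B^{-1/2}. \tag{6}
$$

Choose $Y,T_1,T_2$ as in Proposition 1. Then multiply $T_2$ and $S_2$ by the common positive factor that makes $\operatorname{tr}\Sigma_2=D$. We call the result the *spectrum exchange flow*.

**Theorem 2** (Proof in Appendix A.3). *Let $D\ge6$ and let Assumption 3 hold. Let $Q_1$ be Haar distributed, and let $Q_2$ be either the swap or an independent Haar rotation. The spectrum exchange flow satisfies*

$$
\mathbb E[\mathcal S(\Sigma_2)]\le\frac{4D}{D-4}\,\frac{(\kappa-1)^2}{\kappa}, \tag{7}
$$

*and, with a constant $c_\kappa$ that depends only on $\kappa$,*

$$
\mathbb E[\mathcal S(\Sigma_2)]\le c_\kappa\,D^{-1/3}\log^2D. \tag{8}
$$

*Its conditioning is $K\le4\kappa^4\|Q_{pa}^{-1}\|$. The last factor equals $1$ for the swap and is $O(D)$ in probability for a Haar rotation.*

These bounds concern the **total** non-Standardness, without division by $D$. For a fixed nontrivial shape of the spectrum, $\mathcal S(\Sigma)$ is proportional to $D$. So is the block-wise guarantee of [1, Theorem 3], which is never below $\mathcal S(\Sigma)/4$ at depth two. Cooperation replaces this linearly growing bound by one that tends to zero. The gain in (7) is confined to the regime $\kappa\ll D$.

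#### 5.1.2 Conditioning lower bound

With a Haar rotation, the two passive subspaces nearly intersect. Changing the covariance along these directions requires large parameters, and ActNorm has too few degrees of freedom to compensate.

**Theorem 3** (Proof in Appendix A.4). *There is a sequence of covariances, one for each even $D$, with $\operatorname{tr}\Sigma=D$ and $\kappa\le3$, that has the following property. For independent Haar rotations $Q_1,Q_2$, with probability tending to one, every flow of two linear blocks with $\mathcal S(\Sigma_2)\le1$ has $K>D^{1/9}$.*

Theorems 2 and 3 separate the two common ways of connecting blocks. For bounded loss at depth two, **the swap allows dimension-free conditioning, while a Haar rotation makes polynomial conditioning both necessary and sufficient**.

### 5.2 Guarantee for unbalanced splits

Now let $D\ge2$ be arbitrary. Give every block $d$ active and $D-d$ passive dimensions, where $1\le d<D$, and put $d_*=\min(d,D-d)$.

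**Theorem 4** (Proof in Appendix A.5).

1. *For independent Haar rotations, almost surely $\lceil D/d_*\rceil$ linear blocks can whiten every covariance. If $d\le D/2$, no ActNorm is needed.*
2. *Without ActNorm, whitening every covariance requires $L\ge\lceil D/d\rceil$, whatever the rotations.*
3. *With ActNorm, whitening every covariance by linear blocks requires $Ld_*\ge D-\sqrt{2LD}$, whatever the rotations.*

Without ActNorm and for $d\le D/2$, the whitening depth is therefore exactly $\lceil D/d\rceil$: **it suffices that every direction has been active once**. For $d=1$ this is the depth familiar from the Cholesky factorization. With ActNorm, $\lceil D/d_*\rceil$ is the exact depth for every fixed ratio $d/D$ and all large $D$.

## 6 Conclusion

The geometric convergence of block-wise whitening hides a finite answer. Two cooperating blocks whiten every covariance, because the singular vectors of a single coupling matrix steer the two output halves separately. In high dimension, an explicit choice of scalings nearly matches the remaining singular values.

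Our results concern what the blocks can represent. They do not show that gradient descent finds these solutions, and they leave the non-Gaussianity unchanged. We also do not know whether *exact* two-block whitening is always possible with conditioning polynomial in $D$ at fixed $\kappa$, or what the optimal exponent in Theorem 3 is.

# Appendix

## A Detailed proofs

### A.1 Proof of Proposition 1

Put $E=R_1A^{1/2}$, $F=S_1B^{1/2}$ and $G=Q_{pa}^{-1}Q_{pp}$. Orthogonality gives $Q_{ap}Q_{pp}^\top+Q_{aa}Q_{pa}^\top=0$, so the passive and active rows of $Q_2$ are

$$
Q_{pa}\begin{pmatrix}G&I\end{pmatrix}\qquad\text{and}\qquad Q_{ap}\begin{pmatrix}I&-G^\top\end{pmatrix}.
$$

The active rows have rank $n$. Hence $Q_{ap}$ is invertible and $N$ is well defined.

The rotated data can be written as $p_0=A^{1/2}z$ and $a_0=\Sigma_{0,ap}A^{-1}p_0+B^{1/2}z'$, where $(z,z')$ has identity covariance. By (3), the first block outputs $\Psi\binom{z}{z'}$ with

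$$
\Psi=\begin{pmatrix}E&0\\FY-GE&F\end{pmatrix}.
$$

Direct multiplication shows that

$$
\begin{pmatrix}G&I\end{pmatrix}\Psi=F\begin{pmatrix}Y&I\end{pmatrix},\qquad \Psi\begin{pmatrix}I\\-Y\end{pmatrix}=\begin{pmatrix}I\\-G\end{pmatrix}E.
$$

The covariance entering the second coupling is $\Sigma'=Q_2\Psi\Psi^\top Q_2^\top$. The two identities give, respectively,

$$
\Sigma'_{pp}=Q_{pa}F(I+YY^\top)F^\top Q_{pa}^\top,\qquad
(\Sigma'^{-1})_{aa}=Q_{ap}E^{-\top}(I+Y^\top Y)E^{-1}Q_{ap}^\top.
$$

The output halves are uncorrelated exactly when $T_2=-S_2\Sigma'_{ap}(\Sigma'_{pp})^{-1}$. By the Schur complement formula, their covariances are then $R_2\Sigma'_{pp}R_2$ and $S_2((\Sigma'^{-1})_{aa})^{-1}S_2$. Since $M^{-1}=R_2Q_{pa}F$ and $N=E^\top Q_{ap}^{-1}S_2$, this is (4).

The choice (5) gives $I+YY^\top=MM^\top$ and $I+Y^\top Y=U_N\operatorname{Diag}(\sigma(M))^2U_N^\top$. Inserting these into (4) yields the stated eigenvalues, and so the sufficiency of the criterion.

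Conversely, $\Sigma_2=I$ forces $MM^\top=I+YY^\top$ and $NN^\top=I+Y^\top Y$. The right-hand sides have the same eigenvalues, all at least $1$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

We first show that a diagonal scaling can produce any sufficiently separated list of singular values.

**Lemma 1.** *Let $X,Z\in\mathbb R^{n\times n}$ be invertible, and put $c=\log\max(\|X\|\|Z\|,\|X^{-1}\|\|Z^{-1}\|)\ge0$. Suppose that $t\in\mathbb R^n$ satisfies $t_i-t_{i+1}\ge2c$ for all $i<n$. Then $\log\sigma(X\Delta Z)=t$ for some positive diagonal matrix $\Delta$.*

*Proof.* For $w\in[-c,c]^n$, let $\Delta(w)=\operatorname{Diag}(e^{t_i+w_i})$. Its diagonal is non-increasing, so $\sigma_i(\Delta(w))=e^{t_i+w_i}$. Multiplication by $X$ and $Z$ changes each singular value by a factor in $[e^{-c},e^c]$. Therefore the continuous map

$$
w\mapsto t+w-\log\sigma(X\Delta(w)Z)
$$

sends $[-c,c]^n$ into itself. Brouwer's theorem provides a fixed point, at which $\log\sigma(X\Delta(w)Z)=t$. ∎

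**Proof of Theorem 1.** In case 1, apply Lemma 1 to $M$ with $\Delta=S_1^{-1}$ and to $N$ with $\Delta=S_2$. In case 2, use $\Delta=R_2^{-1}$ for $M$ instead. Choose a single $t$ with $t_n=0$ whose gaps are large enough for both applications. The two applications involve different scalings, so we obtain $\sigma_i(M)=\sigma_i(N)=e^{t_i}\ge1$. Proposition 1 then gives $\Sigma_2=I$.

For the last claim, let $q_1,q_2$ be the first two rows of $Q_1$. Both belong to the passive half. Almost surely $q_1$ is not an eigenvector of $\Sigma$. Given $q_1$, the vector $q_2$ is uniform on the unit sphere of $q_1^\perp$, so $q_1^\top\Sigma q_2\ne0$ almost surely. A single block only rescales these two coordinates, so they remain correlated. ∎

**Proof of Corollary 1.** An output of finite loss has a density and finite second moments, hence a positive definite covariance. Append two blocks that center and whiten it. The extended flow has loss $\mathcal G(f)=\mathcal L(f)-\mathcal S(f)$, which is at least $\mathcal L^*_{L+2}$. For minimizers, the inequalities $\mathcal S(f_L)\le\mathcal L^*_L-\mathcal L^*_{L+2}$ telescope, and all losses are nonnegative. ∎

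### A.3 Proof of Theorem 2

#### A.3.1 Random matrix estimates

We use two standard facts. Below, $c_0$ denotes an absolute constant that may change from line to line.

**(F1)** Let $n\ge3$, and let $f$ be $\lambda$-Lipschitz on $SO(n)\times SO(n)$ for the Riemannian metric induced by the Frobenius norm. Under the Haar measure,

$$
\mathbb E\,e^{f-\mathbb Ef}\le e^{2\lambda^2/(n-2)}.
$$

This is the Bakry–Émery criterion with Ricci curvature $(n-2)/4$, followed by Herbst's argument [14, Sections 2.3 and 4.4].

**(F2)** Let $\Gamma$ be a standard Gaussian $2n\times n$ matrix with upper square block $\Gamma_1$.

- We have $\mathbb E\|\Gamma\|\le3\sqrt n$, and $\sigma_n(\Gamma)\ge\sqrt n/3$ with probability tending to one [15].
- For $t>0$, we have $\mathbb P(\|\Gamma_1^{-1}\|>t\sqrt n)\le c_0/t$ [16].
- If $k\le n/2$ and $k\to\infty$, then $\sigma_{n+1-k}(\Gamma_1)\le c_0k/\sqrt n$ with probability tending to one ([17]; see also [18, Theorem 1.6]).

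Write $q=\|Q_{pa}^{-1}\|\ge1$. For Haar distributed $Q_2$, the block $Q_{pa}$ has the law of $\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$. Hence (F2) and Markov's inequality give

$$
\mathbb P(q>tn)\le\mathbb P(\|\Gamma\|>\sqrt{tn})+\mathbb P(\|\Gamma_1^{-1}\|>\sqrt{tn})\le c_0/\sqrt t. \tag{9}
$$

Thus $q=O(D)$ in probability and $\mathbb E\log q=O(\log D)$.

#### A.3.2 Reduction to two independent copies

With the scalings (6),

$$
M=\sqrt\kappa\,B^{-1/2}Q_{pa}^{-1}\Lambda_A^{1/2},\qquad N=\sqrt\kappa\,A^{1/2}Q_{ap}^{-1}\Lambda_B^{-1/2}.
$$

The blocks $Q_{pa}$ and $Q_{ap}$ have the same singular values, because $Q_{pa}Q_{pa}^\top=I-Q_{pp}Q_{pp}^\top$ and $Q_{ap}^\top Q_{ap}=I-Q_{pp}^\top Q_{pp}$. Let $\Theta=\operatorname{Diag}(\theta_i)$ list the singular values of their inverses, so that $q=\theta_1\ge\dots\ge\theta_n\ge1$.

The matrices $A$ and $B^{-1}$ are principal submatrices of $\Sigma_0$ and $\Sigma_0^{-1}$. So the eigenvalues of $A$ and $B$ lie between the extreme eigenvalues of $\Sigma$, and

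$$
\sigma_i(M),\ \sigma_i(N)\in[\theta_i,\kappa\theta_i]. \tag{10}
$$

In particular $\sigma_n(M)\ge1$, and the flow is well defined.

Put $\ell=\log\sigma(M)$ and $\ell'=\log\sigma(N)$, so that $\rho_i=e^{2(\ell_i'-\ell_i)}$. Since $|\det M|=|\det N|$, we have $\prod_i\rho_i=1$. The final normalization divides each $\rho_i$ by the mean $\bar\rho=\frac1n\sum_i\rho_i$. Therefore

$$
\mathcal S(\Sigma_2)=\frac n2\log\bar\rho\le\frac12\sum_{i=1}^n(\rho_i-1). \tag{11}
$$

We now randomize the rotations without changing their joint law. Let $O_1,\dots,O_4$ be further independent Haar matrices in $O(n)$.

- If $Q_2$ is Haar distributed, replace it by $\operatorname{Diag}(O_1,O_2)\,Q_2\operatorname{Diag}(O_3,O_4)$. Its off-diagonal blocks become $O_1Q_{pa}O_4$ and $O_2Q_{ap}O_3$.
- If $Q_2$ is the swap, replace $Q_1$ by $\operatorname{Diag}(O_1,O_2)\,Q_1$. Then $A$ and $B$ become $O_1AO_1^\top$ and $O_2BO_2^\top$, and $\Theta=I$.

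Condition on the original rotations, which fixes $\Lambda_A,\Lambda_B$ and $\Theta$. In both cases, $M$ and $N$ depend on disjoint sets of the $O_i$. Absorb the fixed eigenvectors and singular vectors into the Haar factors, and transpose $N$. This shows that **$\ell$ and $\ell'$ are independent copies of**

$$
\log\sigma(\alpha U\Theta V\beta),\qquad \alpha=\sqrt\kappa\,\Lambda_B^{-1/2},\quad\beta=\Lambda_A^{1/2}, \tag{12}
$$

where $U,V$ are independent Haar matrices. Since $\alpha$ and $\beta$ are diagonal, negating a row of $U$ or a column of $V$ does not change (12). We may thus take $U,V\in SO(n)$. Expectations below are conditional unless stated otherwise.

#### A.3.3 Concentration

Let $\eta=(\kappa-1)^2/\kappa$, $v=2\eta/(n-2)$ and $\mu=\mathbb E\ell$.

**Lemma 2.** *For every $w\in\mathbb R^n$, we have $\mathbb E\,e^{\langle w,\ell-\mu\rangle}\le e^{v|w|^2/2}$.*

*Proof.* Along a geodesic, the matrix in (12) is $X(t)=\alpha e^{t\Omega}U\Theta Ve^{t\Omega'}\beta$ with skew-symmetric $\Omega,\Omega'$. It satisfies

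$$
\dot X=\alpha\Omega\alpha^{-1}X+X\beta^{-1}\Omega'\beta.
$$

By Rellich's theorem, $X(t)$ has analytic, unsorted singular values $s_i(t)$ with orthonormal left and right singular vectors $x_i(t)$ and $y_i(t)$. From $\dot s_i=x_i^\top\dot Xy_i$ we get

$$
\frac{d}{dt}\log s_i=x_i^\top\alpha\Omega\alpha^{-1}x_i+y_i^\top\beta^{-1}\Omega'\beta y_i.
$$

The symmetric part of $\alpha\Omega\alpha^{-1}$ has entries $\frac12(\alpha_j/\alpha_k-\alpha_k/\alpha_j)\Omega_{jk}$. As $\alpha_j/\alpha_k\le\sqrt\kappa$, its Frobenius norm is at most $\frac12\sqrt\eta\,\|\Omega\|_F$. This bounds the Euclidean norm of its diagonal in any orthonormal basis. The same argument applies to $\beta$, so

$$
\left|\frac{d}{dt}\log s\right|\le\frac{\sqrt\eta}{2}\left(\|\Omega\|_F+\|\Omega'\|_F\right)\le\sqrt{\frac\eta2}\left(\|\Omega\|_F^2+\|\Omega'\|_F^2\right)^{1/2}.
$$

Sorting does not increase Euclidean distances. Hence (12) is $\sqrt{\eta/2}$-Lipschitz in $(U,V)$, regardless of $\Theta$. Apply (F1) to $\langle w,\ell\rangle$. ∎

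Independence and Lemma 2 give $\mathbb E\rho_i\le e^{4v}$. By (11) and Jensen's inequality, $\mathbb E\,\mathcal S(\Sigma_2)\le2nv$. **This proves (7).**

#### A.3.4 Averaging over neighboring singular values

To obtain (8), we use that $\ell$ and $\ell'$ are sorted. Let $\delta=n^{-2/3}$, and group the indices by the value of $\lfloor(\mu_1-\mu_i)/\delta\rfloor$. The groups are intervals on which $\mu$ varies by at most $\delta$. By (10), their number is

$$
J\le1+\log(\kappa q)/\delta.
$$

If $i$ lies in the group $\{a,\dots,b\}$, then

$$
\xi_i:=\ell_i'-\ell_i\le\frac1{i-a+1}\sum_{j=a}^i\ell_j'-\frac1{b-i+1}\sum_{j=i}^b\ell_j\le\delta+\zeta_i,
$$

where $\zeta_i$ is the middle expression minus its mean. Lemma 2 gives $\mathbb E\,e^{\pm2\zeta_i}\le e^{2v_i}$ with

$$
v_i=\frac v{i-a+1}+\frac v{b-i+1}\le2v,\qquad\sum_{i=1}^nv_i\le2vJ(1+\log n).
$$

The variable $\xi_i$ is symmetric, so

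$$
\begin{aligned}
\mathbb E\rho_i-1&=2\,\mathbb E\left[(\cosh2\xi_i-1)\mathbf 1_{\xi_i>0}\right]\\
&\le2\,\mathbb E\left[\cosh(2\delta+2\zeta_i)-1\right]\le2\left(e^{2\delta^2+2v_i}-1\right).
\end{aligned}
$$

Once $n$ is so large that $2\delta^2+4v\le1$, this is at most $8(\delta^2+v_i)$. By (11),

$$
\mathbb E\,\mathcal S(\Sigma_2)\le4n^{-1/3}+\frac{16\eta}{n-2}(1+\log n)\left(1+n^{2/3}\log(\kappa q)\right).
$$

Average over the original rotations, using $\mathbb E\log q=O(\log D)$. The finitely many smaller $n$ are covered by (7). **This proves (8).**

#### A.3.5 Conditioning

By (5) and (10), $\|Y\|\le\kappa q$. Then (3) gives $\|T_1\|\le\kappa^{3/2}q+q+\kappa$, so

$$
\|C_1^{\pm1}\|\le1+\|T_1\|\le4\kappa^{3/2}q.
$$

By (10), each $\rho_i$ lies in $[\kappa^{-2},\kappa^2]$, so the eigenvalues of $\Sigma_2$ lie in $[\kappa^{-4},\kappa^4]$. By Assumption 3, those of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The identity $W\Sigma W^\top=\Sigma_2$ therefore implies $\|W^{\pm1}\|\le\kappa^{5/2}$. Finally, $C_2=WQ_1^\top C_1^{-1}Q_2^\top$ gives $\|C_2^{\pm1}\|\le4\kappa^4q$. ∎

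### A.4 Proof of Theorem 3

We draw the covariance at random. Let $\Sigma=I+H/5$, where $H$ is independent of the rotations and drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/D$. Since $\|H\|\to2$ in probability [14], the event

$$
\mathcal E=\{\text{all eigenvalues of }\Sigma\text{ lie in }[1/2,3/2]\}
$$

has probability tending to one.

Put $K_0=2D^{1/9}$, and call a flow *good* if $K\le K_0$ and $\mathcal S(\Sigma_2)\le1$. We show that the probability that $\mathcal E$ holds and a good flow exists tends to zero. All implied constants are absolute.

**A nearly passive subspace.** Let $k=\lceil\sqrt n\log n\rceil$. By (F2), with probability tending to one, $Q_{pa}$ has $k$ singular values at most $\varepsilon=c_0k/n$. Condition on rotations with this property. Choose $Z\in\mathbb R^{n\times k}$ with orthonormal columns and $\|Q_{pa}^\top Z\|\le\varepsilon$. The matrix $\Sigma_0$ still has the law of $\Sigma$.

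**A constraint that involves only the scalings.** Suppose that $\mathcal E$ holds and the flow is good. The diagonal entries of $R_j$ are eigenvalues of $C_j$, so they lie in $[1/K_0,K_0]$. Define

$$
X=C_1^\top Q_2^\top\begin{pmatrix}Z\\0\end{pmatrix},\qquad X_0=\begin{pmatrix}R_1Q_{pp}^\top Z\\0\end{pmatrix},\qquad\Xi=(X_0^\top X_0)^{-1/2}.
$$

Then $\|X-X_0\|\le K_0\varepsilon$. The singular values of $Q_{pp}^\top Z$ are at least $\sqrt{1-\varepsilon^2}$, so $\|\Xi\|\le2K_0$ for large $n$.

Put $F=X_0\Xi$, which has orthonormal columns, and $G=R_2^{-1}Z\Xi$. The second coupling only rescales its passive input, so

$$
P:=\Xi X^\top\Sigma_0X\Xi=G^\top\Sigma_{2,pp}G.
$$

The first expression for $P$ gives

$$
\|P-F^\top\Sigma_0F\|_F=O(\sqrt k\,K_0^2\varepsilon)=O(n^{-1/36}\log^{3/2}n)=o(1).
$$

In particular $\|P\|=O(1)$.

The condition $\mathcal S(\Sigma_2)\le1$ confines the eigenvalues of $\Sigma_2$ to a fixed compact subset of $(0,\infty)$. On this set $(x-1)^2=O(x-1-\log x)$, so $\|\Sigma_2-I\|_F=O(1)$. The second expression for $P$ now gives $\|G\|=O(1)$, and then $\|P-G^\top G\|_F=O(1)$. Together,

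$$
\|F^\top\Sigma_0F-G^\top G\|_F\le r \tag{13}
$$

for an absolute constant $r$. Given the rotations, $F$ and $G$ depend only on $(R_1,R_2)\in[1/K_0,K_0]^D$.

**Union bound.** On this cube, the eigenvalues of $X_0^\top X_0$ lie in $[(2K_0)^{-2},K_0^2]$. Hence, on $\mathcal E$, the left side of (13) is Lipschitz in $(R_1,R_2)$ with a constant polynomial in $n$. A good flow therefore implies (13), with $r+1$ in place of $r$, at some point of a fixed grid of $e^{O(n\log n)}$ points.

At a fixed grid point, $F^\top\Sigma_0F$ is an isotropic Gaussian in the space of symmetric $k\times k$ matrices. This space has dimension $h=k(k+1)/2$, and each coordinate has variance $2/(25D)$. A ball of radius $r+1$ has volume at most $(c_0/\sqrt h)^h$. Its probability is thus at most $(c_0\sqrt{n/h})^h\le e^{-h}$ for large $n$. Since $h\ge\frac12n\log^2n$, the union bound tends to zero.

**Fixing the covariance.** By Fubini's theorem, there are deterministic matrices $\Sigma$ satisfying $\mathcal E$ for which a good flow exists with probability tending to zero. They have $\kappa\le3$. Normalizing the trace divides $\Sigma$ by a number in $[1/2,3/2]$. This factor can be absorbed into $C_2$, changing $K$ by less than a factor of two. The normalized covariances satisfy the theorem. ∎

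### A.5 Proof of Theorem 4

#### A.5.1 Upper bound for $d\le D/2$

Write $\widehat Q_j=Q_j\cdots Q_1$. Then $W=\widehat Q_L\widehat C_L\cdots\widehat C_1$ with $\widehat C_j=\widehat Q_j^\top C_j\widehat Q_j$, and the leading rotation does not affect whitening.

Let the *active frame* $V_j\in\mathbb R^{D\times d}$ consist of the last $d$ columns of $\widehat Q_j^\top$. The blocks without ActNorm are exactly the matrices

$$
\widehat C_j=I+V_jH_j,\qquad H_j\in\mathbb R^{d\times D},\qquad I+H_jV_j\text{ positive diagonal}. \tag{14}
$$

Let $L=\lceil D/d\rceil$. For Haar rotations, the frames are independent and uniform. So almost surely

$$
\text{the columns of }V_2,\dots,V_L\text{ are independent, and those of }V_1,\dots,V_L\text{ span }\mathbb R^D. \tag{15}
$$

We show by induction on $L$ that (15) suffices in every dimension $D\ge2d$. If $L=2$, then $D=2d$ and (15) is Assumption 2, so case 1 of Theorem 1 applies.

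For $L\ge3$, let $\mathcal V$ be the span of $V_2,\dots,V_L$. Its codimension is $r=D-(L-1)d\in\{1,\dots,d\}$. Let $P\in\mathbb R^{D\times r}$ be an orthonormal basis of $\mathcal V^\perp$.

**The first block whitens $\mathcal V^\perp$.** Define $A$ and $B$ as in Section 4, and write the active input of the first block as $a_0=\Sigma_{0,ap}A^{-1}p_0+e$. The residual $e$ has covariance $B$ and is uncorrelated with $p_0$. With $S_1=sI$,

$$
y:=P^\top\widehat C_1x=Zp_0+sP^\top V_1e.
$$

Here $Z$ equals $P^\top V_1T_1$ plus a matrix that does not depend on $T_1$. By (15), $P^\top V_1$ has rank $r$, so $Z$ can be any $r\times(D-d)$ matrix.

Choose $s>0$ so small that $I-s^2P^\top V_1BV_1^\top P$ is positive definite. Since $r\le d\le D-d$, we can choose $Z$ with $ZAZ^\top$ equal to this matrix. Then $\operatorname{Cov}(y)=I$.

**The remaining blocks whiten $\mathcal V$.** Write the $\mathcal V$-component of $\widehat C_1x$ as $Gy+w$, where $w$ is uncorrelated with $y$. The covariance of $w$ is positive definite on $\mathcal V$. The frames $V_2,\dots,V_L$ satisfy (15) in $\mathcal V$, which has dimension $(L-1)d\ge2d$. By induction, we can choose the restrictions of $H_2,\dots,H_L$ to $\mathcal V$ so that these blocks whiten $w$.

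The matrices $J_j=H_jP$ for $j\ge2$ remain free in (14). Let $\Phi_j$ be the restriction of $\widehat C_L\cdots\widehat C_{j+1}$ to $\mathcal V$, with $\Phi_L=I$. Blocks $2,\dots,L$ leave $y$ unchanged, and the $\mathcal V$-component of their output is

$$
\Phi_1w+\Big(\Phi_1G+\sum_{j=2}^L\Phi_jV_jJ_j\Big)y.
$$

The columns of $\Phi_jV_j-V_j$ lie in the span of $V_{j+1},\dots,V_L$. Hence the columns of $\Phi_2V_2,\dots,\Phi_LV_L$ span $\mathcal V$, and the $J_j$ can be chosen to make the bracket vanish. The output $(y,\Phi_1w)$ then has identity covariance.

#### A.5.2 Upper bound for $d>D/2$

A matrix $W$ whitens $\Sigma$ if and only if

$$
W^{-\top}=C_L^{-\top}Q_L\cdots C_1^{-\top}Q_1
$$

whitens $\Sigma^{-1}$. With ActNorm, the map $C\mapsto C^{-\top}$ is a bijection onto the blocks whose active and passive coordinates are exchanged. The cases $d$ and $D-d$ are therefore equivalent after a fixed relabeling of coordinates. This completes part 1.

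#### A.5.3 Lower bounds

For part 2, suppose that $Ld<D$. Some unit vector $u$ is orthogonal to all active frames. By (14), $u^\top x$ passes through $\widehat C_L\cdots\widehat C_1$ unchanged. So no covariance with $u^\top\Sigma u\ne1$ can be whitened.

For part 3, we may assume $d=d_*$ by the equivalence above, and also $k=D-Ld>0$. Fix all scalings, and let $W_0$ be the flow with all $T_j=0$. If a vector $u$ has zero active part, then $C_j^\top u$ does not depend on $T_j$. Impose this condition at each of the $L$ steps in the computation of $W_0^\top u$. These $Ld$ linear constraints define a subspace $\mathcal U$ of dimension at least $k$. It depends only on the scalings and the rotations, and $W^\top=W_0^\top$ on it. Whitening thus requires

$$
u^\top W_0\Sigma W_0^\top u=|u|^2\qquad\text{for all }u\in\mathcal U.
$$

Since $W_0$ is invertible, this confines $\Sigma$ to an affine subspace of codimension at least $k(k+1)/2$.

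Now let the $LD$ scaling parameters vary. The covariances that can be whitened lie in a semialgebraic set of dimension at most

$$
\frac{D(D+1)}2-\frac{k(k+1)}2+LD.
$$

This set can contain all covariances only if $k(k+1)\le2LD$, which gives $Ld\ge D-\sqrt{2LD}$. ∎
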